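# The lattice of fixed point supports and the stable code of Dale networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milićević and Itskov described the combinatorial code of a generic threshold-linear network obeying Dale's law, and asked whether every intersection-complete code arises in this way. We describe the code without the genericity assumption. It is a sublattice at every coupling strength, so the answer is no, and we determine exactly which sublattices occur.

We then turn to the stable code. Fix the excitatory weights and the set of uninhibited excitatory neurons, and let the inhibitory population vary in size and connectivity. If the uninhibited subnetwork has spectral radius at least one, no fixed point is asymptotically stable. Otherwise, we classify the possible sets of stable codewords that contain an inhibited neuron: the only constraint is closure, within the combinatorial code, under deleting uninhibited neurons. The remaining codewords are all stable if one inhibitory neuron targets every inhibited excitatory neuron. In particular, every code containing the empty word is a stable code, for any prescribed excitatory weights. Membership in the stable code is NP-hard, even with one excitatory neuron.

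*Key words.* Dale's law, threshold-linear networks, stable fixed points, convex codes

*MSC code.* 92B20

## 1 Introduction

Under Dale's law, a neuron either excites all of its targets or inhibits all of them. We ask which families of excitatory activity patterns such a threshold-linear network can produce at its fixed points, and which at its stable fixed points.

The closest earlier work is that of Milićević and Itskov [11]. For generic networks, they characterized the combinatorial code by a graph condition and a spectral condition, and deduced that it is intersection-complete, hence convex. Under weak coupling they also proved that the code is a sublattice and that all its words are stable. They asked whether every intersection-complete code occurs under strong coupling, and they did not describe the stable code in that regime.

Stable supports have also been studied without Dale's law, with all neurons observed and inputs of either sign. For symmetric networks these *permitted sets* form a simplicial complex [9], and even asymmetric networks cannot realize every code [6, Corollary 1]. For recent work on stable supports of competitive networks, see [7, 8].

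We strengthen the main theorem of [11] in two ways. First, we remove its genericity assumption and replace its spectral condition by a set of forbidden neurons. This determines all combinatorial codes of Dale networks and answers the question above. Second, we prove a counterpart for the stable code at arbitrary coupling strength, which classifies the stable codewords containing an inhibited neuron as the inhibitory population varies. It follows that the convexity theorem of [11] does not extend to stable fixed points.

Several ideas come from elsewhere. Solving nonnegative linear inequalities one strongly connected component at a time is classical Perron–Frobenius theory [13]. We represent variables by 2-cycles and clauses by triangles, as Chvátal did for kernels of digraphs [3]. Lemma 5.4 is a form of stabilization by rotation [4]. Appendix A uses first-order averaging [12], and exploits the fact that the stability of a continuous piecewise-linear system can differ from that of all its pieces [2].

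Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. The proofs occupy Section 5 and Appendix A.

## 2 Preliminaries: The two codes of a Dale network

We use the model of [11]:

$$\dot x=-x+[Wx+b]_+,\qquad x,b\in\mathbb R^n_{\ge0}. \tag{1}$$

The neurons are divided into an excitatory set $\mathcal E$ and an inhibitory set $\mathcal I$. A *Dale matrix* $W$ has zero diagonal, nonnegative columns on $\mathcal E$, and nonpositive columns on $\mathcal I$. Stability is always understood in the state space $\mathbb R^n_{\geq 0}$.

The *excitatory support* of $x$ is $\{i\in\mathcal E: x_i>0\}$. The *combinatorial code* $\mathcal C(W)$ consists of the excitatory supports of fixed points of (1), over all $b\ge0$. The *stable code* $\mathcal{SC}(W)$ consists of those of asymptotically stable fixed points.

Write $M_\sigma$ for a principal submatrix and $\rho$ for the spectral radius, with $\rho(M_\varnothing)=0$. Put $A=W_{\mathcal E}$, and let $G$ be the digraph on $\mathcal E$ with an arc $i\to j$ when $A_{ji}>0$. Let $U\subset\mathcal E$ be the set of *uninhibited* neurons, which receive no inhibitory synapse, and let $V=\mathcal E\setminus U$. Define

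$$\operatorname{code}(G,U)=\{\sigma\subset\mathcal E:\ \text{no arc goes from }\sigma\text{ to }U\setminus\sigma\}.$$

The *Ground Assumption* of [11] says that all principal minors of $I-W$ are nonzero. Under it, [11, Theorem 3.4] states that a nonempty $\sigma$ lies in $\mathcal C(W)$ exactly when $\sigma\in\operatorname{code}(G,U)$ and $\rho(A_{\sigma\cap U})<1$. We impose the Ground Assumption only where we say so.

## 3 The main results

### 3.1 Characterization of the combinatorial code

A *component* will mean a strongly connected component of the subgraph of $G$ induced on $U$.

**Definition 3.1.** A neuron $j\in\mathcal E$ is *blocked* if either

- $j$ belongs to a component $K$ with $\rho(A_K)>1$, or
- $j$ has an arc into a component $K\not\ni j$ with $\rho(A_K)=1$.

Let $B$ be the set of blocked neurons.

**Theorem 3.2.** *For every Dale matrix,*

$$\mathcal C(W)=\{\sigma\in\operatorname{code}(G,U):\ \sigma\cap B=\varnothing\}.$$

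If $\sigma\in\operatorname{code}(G,U)$, then $\sigma\cap U$ is a union of components, and $\rho(A_{\sigma\cap U})$ is the largest of their spectral radii. The Ground Assumption excludes components of radius one, so Theorem 3.2 contains [11, Theorem 3.4].

For example, take three excitatory neurons without inhibition, with $A_{12}=A_{21}=a>0$ and one further arc $3\to1$. The code is $\{\varnothing,12,123\}$ for $a<1$, it is $\{\varnothing,12\}$ for $a=1$, and it is $\{\varnothing\}$ for $a>1$.

**Corollary 3.3.** *The code $\mathcal C(W)$ is always a sublattice of $2^{\mathcal E}$, and it has a realization by convex open sets in the plane.*

Indeed, both conditions of Theorem 3.2 are preserved by unions and intersections. Thus there is only one maximal codeword. By [5, Theorem 1.2], a code with $k$ maximal words that contains all their intersections is open convex in dimension at most $\max\{2,k-1\}$.

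The failure of union-closure contemplated in [11, Section 4] therefore never happens. In particular, the intersection-complete code $\{\varnothing,1,2\}$ is not the combinatorial code of a Dale network. The next theorem gives the full list.

**Theorem 3.4.** *Let $\mathcal C\subset2^{\mathcal E}$, and let $\top$ be the union of its words. Then $\mathcal C=\mathcal C(W)$ for some Dale matrix if and only if $\mathcal C$ is a sublattice containing $\varnothing$ and one of the following holds:*

1. *$|\mathcal E\setminus\top|\ne1$;*
2. *$|\mathcal E\setminus\top|=1$, and some maximal element of $\mathcal C\setminus\{\top\}$ omits at least two neurons of $\top$.*

*Under the Ground Assumption, exactly the codes in case 1 occur.*

### 3.2 Classification of the stable code

Fix a nonnegative matrix $A$ on $\mathcal E$ with zero diagonal, and a subset $U\subset\mathcal E$.

**Definition 3.5.**

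- A *completion* of $(A,U)$ is a Dale matrix, with any number of inhibitory neurons, whose excitatory block is $A$ and whose uninhibited set is $U$.
- A *global inhibitor* is an inhibitory neuron with a nonzero synapse onto every neuron of $V$.
- A family $S\subset\operatorname{code}(G,U)$ is *hereditary* if, whenever $\sigma\in S$ and $\sigma'\in\operatorname{code}(G,U)$ is obtained from $\sigma$ by deleting neurons of $U$, also $\sigma'\in S$.
- We write $\mathcal C_U=\{\sigma\in\operatorname{code}(G,U):\sigma\subset U\}$.

All completions have the same combinatorial code. Their stable codes are described by our main theorem.

**Theorem 3.6.**

**(a)** *If $\rho(A_U)\ge1$, then no completion has an asymptotically stable fixed point.*

**(b)** *If $\rho(A_U)<1$, then every completion has $\mathcal C(W)=\operatorname{code}(G,U)$, and $\mathcal{SC}(W)$ is hereditary. If $W$ has a global inhibitor, then $\mathcal C_U\subset\mathcal{SC}(W)$.*

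**(c)** *If $\rho(A_U)<1$ and $S\supset\mathcal C_U$ is hereditary, then $\mathcal{SC}(W)=S$ for some completion with a global inhibitor. In this completion, each word of $S$ is the excitatory support of an exponentially stable fixed point, and every fixed point with excitatory support outside $S$ is Lyapunov unstable. If $A$ satisfies the Ground Assumption, then $W$ can be chosen to satisfy it.*

A family disjoint from $\mathcal C_U$ is hereditary exactly when its union with $\mathcal C_U$ is. We obtain two classifications.

**Corollary 3.7.** *Suppose $\rho(A_U)<1$. The stable codes of completions with a global inhibitor are exactly the hereditary families containing $\mathcal C_U$. As $W$ ranges over all completions, the families $\mathcal{SC}(W)\setminus\mathcal C_U$ are exactly the hereditary families disjoint from $\mathcal C_U$.*

For example, let $\mathcal E=\{1,2\}$, $A=0$ and $U=\{2\}$. With a global inhibitor, the possible stable codes are $\{\varnothing,2\}$, $\{\varnothing,1,2\}$ and $\{\varnothing,1,2,12\}$.

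In [11, Theorem 3.5], the equality $\mathcal{SC}(W)=\mathcal C(W)$ is proved when $\|W\|_F<1$. Theorem 3.6 shows that some completion achieves this equality if and only if $\rho(A_U)<1$, however large the other excitatory weights are.

### 3.3 Constructing a Dale network from a stable code

When $U=\varnothing$, every family is hereditary.

**Corollary 3.8.** *For every excitatory block $A$ and every code $S\subset2^{\mathcal E}$ containing $\varnothing$, there is a Dale matrix with $W_{\mathcal E}=A$, $\mathcal C(W)=2^{\mathcal E}$ and $\mathcal{SC}(W)=S$.*

For instance, the non-convex code $\{\varnothing,1,2,13,23\}$ of [5] is a stable code.

Let $F$ be a formula in conjunctive normal form, with a variable $\chi_i$ for each $i\in\mathcal E$ and possibly other variables. We say that $F$ *describes* $S$ if $S$ consists of the sets $\{i:\chi_i\text{ is true}\}$ arising from satisfying assignments. Every $S$ has such a description, with one clause for each missing word.

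**Theorem 3.9.** *If the family $S$ in Theorem 3.6(c) is described by a formula with $m$ variables and clauses in total, then $O(m)$ inhibitory neurons suffice. Deciding whether $\sigma\in\mathcal{SC}(W)$ is NP-hard, even for rational Dale matrices that have one excitatory neuron and satisfy the Ground Assumption.*

## 4 Discussion

The combinatorial code is a lattice, and it depends on the inhibitory population only through $U$. The stable code depends on that population in an essential way. By Theorem 3.9, it has no polynomial-time membership test unless P = NP. An explanation of convex receptive fields through stable fixed points therefore needs assumptions beyond Dale's law.

Three limitations remain.

- For completions without a global inhibitor, we do not classify which words of $\mathcal C_U$ can fail to be stable. When $U=\varnothing$, this concerns only the empty word.
- Our networks use widely separated weights, and we do not minimize the number of inhibitory neurons.
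- When $U\ne\varnothing$, the stable fixed points we construct hold an inhibitory neuron exactly at threshold, which requires a tuned input. When $U=\varnothing$, no neuron is at threshold, and these fixed points are linearly stable.

## 5 Proofs

### 5.1 Proofs of Theorems 3.2 and 3.4

**Lemma 5.1.** *A set $\sigma$ lies in $\mathcal C(W)$ if and only if it is the support of some $w\in\mathbb R^{\mathcal E}_{\ge0}$ with $w_i\ge(Aw)_i$ for all $i\in U$.*

*Proof.* A vector $x\ge0$ is a fixed point for some $b\ge0$ exactly when $x\ge Wx$. Necessity follows from (1), and for sufficiency we take $b=x-Wx$. The rows in $U$ give the stated inequalities for $w=x_{\mathcal E}$. Conversely, given $w$, assign one common large rate to all inhibitory neurons. The rows in $V$ and in $\mathcal I$ then hold as well. ∎

*Proof of Theorem 3.2.* Let $w$ be as in Lemma 5.1. For $i\in U\setminus\sigma$ we have $(Aw)_i=0$, so $\sigma\in\operatorname{code}(G,U)$. For a component $K$, let $\ell>0$ be a left Perron vector of $A_K$ [1, Chapter 2]. Then

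$$(1-\rho(A_K))\,\ell^Tw_K\ \ge\ \ell^TA_{K,\mathcal E\setminus K}\,w_{\mathcal E\setminus K}\ \ge\ 0.$$

If $\rho(A_K)>1$, this forces $w_K=0$. If $\rho(A_K)=1$, it forces $w_j=0$ for every $j\notin K$ with an arc into $K$. Hence $\sigma\cap B=\varnothing$.

Conversely, suppose $\sigma$ satisfies both conditions. Put $w=1$ on $\sigma\cap V$ and $w=0$ outside $\sigma$. Process the components $K\subset\sigma$ in topological order, so that the input $h=A_{K,\mathcal E\setminus K}w_{\mathcal E\setminus K}$ is already defined. If $\rho(A_K)<1$, put $w_K=(I-A_K)^{-1}(\mathbf 1+h)>0$. Otherwise $\rho(A_K)=1$ and $h=0$, because $\sigma$ contains no blocked neuron, and we take a positive right Perron vector. The inequalities of Lemma 5.1 hold on $\sigma\cap U$ by construction, and on $U\setminus\sigma$ by the graph condition. ∎

*Proof of Theorem 3.4.* The code $\mathcal C(W)$ is a sublattice containing $\varnothing$. Suppose $\mathcal E\setminus\top=\{j\}$. Then $B\subset\{j\}$, and $B\neq\varnothing$ since otherwise $\mathcal E$ would be a codeword. A component of positive spectral radius has at least two neurons. So $j$ must have an arc into a component $K\subset\top$ of radius one, and no other neuron outside $K$ has such an arc. Thus $\top\setminus K$ is a codeword. Every codeword meeting $K$ contains $K$, so this word is maximal below $\top$. We are in case 2, and the Ground Assumption fails because $\det(I-A_K)=0$.

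For the converse we use no inhibitory neurons. For $i\in\top$, let $c(i)$ be the smallest codeword containing $i$, and draw arcs from $i$ to the other elements of $c(i)$. By [11, Theorem 3.10], the subsets of $\top$ with no outgoing arc are exactly the codewords. Give these arcs small positive weights.

In case 1, if $\top\ne\mathcal E$, add a directed cycle with weights 2 through $\mathcal E\setminus\top$. Exactly these neurons are blocked, and the Ground Assumption holds.

In case 2, let $\top\setminus K$ be the given maximal word. Maximality and union-closure give $K\subset c(i)$ for $i\in K$. Also $c(i)\cap K=\varnothing$ for $i\in\top\setminus K$. So $K$ is a complete component with no entering arc. Give its internal arcs weight $1/(|K|-1)$, and add an arc into $K$ from the neuron outside $\top$. That neuron is the only blocked one, and Theorem 3.2 applies. ∎

### 5.2 Local dynamics and the proof of Theorem 3.6(a), (b)

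At a fixed point $x^*$, call a neuron *on*, *at threshold* or *off* according as its net input $(Wx^*+b)_i$ is positive, zero or negative. Let $\Phi_i(h)$ equal $h$, $[h]_+$ or $0$, respectively. Near $x^*$, the displacement $y=x-x^*$ obeys

$$\dot y=-y+\Phi(Wy),\qquad y\in Y=\{y:\ y_i\ge0\text{ whenever }i\text{ is not on}\}. \tag{2}$$

The cone $Y$ is forward invariant, and (2) is globally Lipschitz and positively homogeneous. Thus $x^*$ has the same stability as the origin of (2). In particular, an unbounded solution in $Y$ makes $x^*$ Lyapunov unstable. We denote time by $s$.

**Lemma 5.2.** *Let $\sigma\in\mathcal C(W)$ and $\tau\subset\mathcal I$. Suppose that $\tau$ inhibits every neuron of $V$, and that every neuron of $\mathcal I\setminus\tau$ either is inhibited by $\tau$ or has no synapse from $\sigma$. Then there is a fixed point with support $\sigma\cup\tau$. Each silent neuron inhibited by $\tau$ can be placed off or at threshold, as desired. The other silent neurons are at threshold.*

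*Proof.* Take $x_{\mathcal E}=w$ from Lemma 5.1, a common large rate on $\tau$, and zero elsewhere. Then $x\geq Wx$, and $(Wx)_i<0$ for every silent neuron inhibited by $\tau$. Put $b=x-Wx$, and then lower $b_i$ to zero for each neuron that is to be off. ∎

*Proof of (a).* Let $\ell\ge0$ be a nonzero left eigenvector of $A_U$ for $\rho(A_U)$. Neurons in $U$ always have nonnegative input, so along every trajectory

$$\tfrac{d}{ds}\,\ell^Tx_U\ge(\rho(A_U)-1)\,\ell^Tx_U\ge0 .$$

Hence the trajectory starting at $x^*+\delta\mathbf 1$, with $\delta>0$, does not converge to $x^*$. ∎

*Proof of (b).* Here $B=\varnothing$, so $\mathcal C(W)=\operatorname{code}(G,U)$.

Let $x^*$ be asymptotically stable, with input $b$ and excitatory support $\sigma$. Let $\sigma'=\sigma\setminus R$ lie in $\operatorname{code}(G,U)$, where $R\subset\sigma\cap U$. Set the coordinates of $x^*$ in $R$ to zero, and use the input

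$$b'_i=0\quad(i\in R),\qquad b'_i=b_i+\sum_{j\in R}W_{ij}x_j^*\quad(i\notin R).$$

Net inputs outside $R$ are unchanged, and those in $R$ vanish by the graph condition. We obtain a fixed point whose cone $Y'$ is contained in $Y$. All neurons presynaptic to $R$ are excitatory and outside $\sigma'$, so $(Wy)_i\ge0$ for $i\in R$ and $y\in Y'$. The two systems (2) therefore agree on the invariant cone $Y'$, and the new fixed point is asymptotically stable. This proves heredity.

Now suppose there is a global inhibitor, and let $\sigma\in\mathcal C_U$. Build $\tau$ by starting with that inhibitor and repeatedly adding a new inhibitory neuron not inhibited by those already chosen. At the end, $\tau$ inhibits all of $V$ and all of $\mathcal I\setminus\tau$, and $W_\tau$ is strictly triangular. Use Lemma 5.2 to place $V$ and $\mathcal I\setminus\tau$ off. On $Y$, system (2) is then linear and block triangular, with diagonal blocks $-I$, $-I+A_U$ and $-I+W_\tau$. All three are Hurwitz. ∎

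### 5.3 The construction for Theorem 3.6(c)

If $V=\varnothing$, then $S=\mathcal C_U$, and by (b) we may add a single isolated inhibitory neuron. So assume $V=\{1,\dots,|V|\}$ is nonempty, and let $F$ describe $S$.

We add five kinds of inhibitory neurons, using parameters $\Gamma,\varepsilon,L$. The *strength* of a synapse is the absolute value of its weight. All unlisted synapses are absent.

1. **Literals.** For each variable $\chi$, two neurons $\chi,\bar\chi$ inhibit each other with strength 2.

2. **Stabilizers.** For each $v\in V$, two neurons $p_v,q_v$ inhibit each other with strength 2. Moreover, $v$ excites $p_v$ and $p_v$ inhibits $v$, both with strength $\Gamma v$.

3. **The oscillator**, present only if $U\ne\varnothing$. It consists of six *ring neurons*, a neuron $t$, and neurons $z_u,z'_u$ for $u\in U$. Its internal synapses depend on $\varepsilon$ and are listed in Appendix A. In particular, $t$ is inhibited by ring neurons, $z_u$ only by $t$, and $z'_u$ only by $z_u$. Each $u\in U$ excites $z_u$ with strength $1/L$.

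4. **Relays.** For each $v\in V$ there are two neurons $r_v,r'_v$. The neuron $v$ excites $r_v$ with strength $1/L$, and $r_v$ inhibits $r'_v$ with strength $L^5$. The neuron $r'_v$ inhibits every neuron of $V$ with strength $1/L$.

5. **Triangles.** For each *demand* $D$, listed below, three neurons inhibit one another in a directed cycle with strength $L^5$. Each of the three is excited by, and inhibits, every neuron of $V$ with strength $1/L$. Each is inhibited by every member of $D$ with strength $L^{-4}$.

The demands are the following sets of neurons:

- the clauses of $F$, and $\{\chi,\bar\chi\}$ for each variable;
- $\{\bar\chi_v,p_v\}$, $\{\bar\chi_v,q_v\}$, $\{\chi_v,r_v\}$ and $\{\chi_v,r'_v\}$ for each $v\in V$;
- $\{\chi_u,z'_u\}$ for each $u\in U$, and the singleton of each ring neuron.

The result is a completion of $(A,U)$, and each $r'_v$ is a global inhibitor. The triangles will force every demand to contain an on neuron. The stabilizers, relays and oscillator will then tie the literals to the activity of $\mathcal E$.

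Consider states of the oscillator in which all ring neurons are on. Call such a state *balanced* if $t$ is at threshold and there is no $u$ with $z_u$ on and $z'_u$ not off. The following lemma is proved in Appendix A. Here $|\cdot|$ is the Euclidean norm.

**Lemma 5.3.** *Given $T_0$, there are $\varepsilon>0$ and $T\ge T_0$ with the following property. For every state of the isolated oscillator with all ring neurons on, there is a seminorm $\nu$ such that all solutions of (2) satisfy*

$$\nu(y(T))\ge3\nu(y(0))-\tfrac14|y(0)|,\qquad |y(T)|\le\nu(y(T))+\tfrac14|y(0)|. \tag{3}$$

*In a balanced state, $\nu=0$. In any other state, some $y\ne0$ supported on the ring neurons satisfies $|y|\le\nu(y)$.*

For $\sigma\subset\mathcal E$, put $H_\sigma=\sigma\cup\{p_v,q_v:v\in\sigma\cap V\}$.

**Lemma 5.4.** *For large $\Gamma$, all the matrices $(-I+W)_{H_\sigma}$ are Hurwitz.*

*Proof.* Write $W_{H_\sigma}=\Gamma J+R$, where the skew-symmetric matrix $J$ collects the synapses between each $v$ and $p_v$. We use first-order perturbation theory [10, Chapter II]. If $\lambda$ is a semisimple eigenvalue of $J$, the corresponding eigenvalues of $\Gamma J+R$ are $\Gamma\lambda+\lambda'+o(1)$. Here $\lambda'$ runs over the eigenvalues of the compression of $R$ by the eigenprojection of $\lambda$.

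The nonzero eigenvalues $\pm\mathrm iv$ of $J$ are simple. Their eigenvectors are supported on $\{v,p_v\}$, where the principal submatrix of $R$ vanishes, so $\lambda'=0$. The kernel of $J$ is spanned by the coordinates in $\sigma\cap U$ and the $q_v$. The compression there is $A_{\sigma\cap U}\oplus0$, whose spectral radius is at most $\rho(A_U)<1$. Thus for large $\Gamma$ every eigenvalue of $W_{H_\sigma}$ has real part less than one. ∎

We choose the parameters in order. First fix $\Gamma$ by Lemma 5.4. Next choose $T_0$ so that $e^{-T}$ and all the norms $\|\exp(T(-I+W)_{H_\sigma})\|$ are at most $1/4$ for $T\ge T_0$. Then fix $\varepsilon$ and $T$ by Lemma 5.3. Finally take $L$ large. Constants in $O(\cdot)$ in the rest of this section are independent of $L$.

### 5.4 The words of $S$ are stable

Let $\sigma\in S$, and fix a corresponding satisfying assignment. Let $\tau$ consist of:

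- the true literals, the ring neurons, and all $p_v$ and $r_v$;
- $q_v$ for $v\in V\cap\sigma$, and $r'_v$ for $v\in V\setminus\sigma$;
- $z_u$ for $u\in U\cap\sigma$, and $z'_u$ for $u\in U\setminus\sigma$.

Every demand meets $\tau$. The set $\tau$ inhibits all of $V$. It also inhibits every other inhibitory neuron outside $\tau$, apart from the $z_u$ with $u\notin\sigma$, and these have no synapse from $\sigma$. Lemma 5.2 gives a fixed point with support $\sigma\cup\tau$. We place all silent neurons off, except for $t$, these $z_u$, and $U\setminus\sigma$, which are at threshold. The oscillator is then balanced.

System (2) is a cascade of the following blocks, each driven only by itself and earlier blocks:

1. the off neurons;
2. the true literals, and $p_v,r_v,r'_v$ for $v\in V\setminus\sigma$;
3. $U\setminus\sigma$;
4. $H_\sigma$;
5. the $r_v$ with $v\in V\cap\sigma$;
6. the oscillator.

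Blocks 1, 2 and 5 are linear and triangular with diagonal entries $-1$. Block 3 is linear on $Y$, with Hurwitz matrix $-I+A_{U\setminus\sigma}$. Block 4 is Hurwitz by Lemma 5.4. So these five blocks decay exponentially.

By (3), the isolated oscillator contracts by a factor $1/4$ in time $T$. By Gronwall's inequality, its input adds an exponentially decaying error over successive intervals of length $T$. Hence the fixed point is exponentially stable.

### 5.5 No other word is stable

Let $x^*$ be a Lyapunov stable fixed point with excitatory support $\sigma$. We must show that $\sigma\in S$. Since $\mathcal C_U\subset S$, we may assume throughout that $\sigma\cap V\ne\varnothing$.

**Lemma 5.5.** *Complementary literals are not both on. If $p_v$ and $q_v$ are on, then $v$ is on. No triangle has all three neurons on.*

*Proof.* If $\chi$ and $\bar\chi$ are on, then $y_\chi-y_{\bar\chi}$ grows like $e^s$. If $p_v,q_v$ are on and $v$ is not, then $y_v\ge0$, and so

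$$\tfrac d{ds}(y_{p_v}-y_{q_v})=y_{p_v}-y_{q_v}+\Gamma v\,y_v\ \ge\ y_{p_v}-y_{q_v}.$$

If a triangle is entirely on, consider the plane of vectors supported on it with coordinate sum zero. These vectors give zero input to all other neurons, so the plane is invariant. The eigenvalues on it have real part $L^5/2-1>0$. In each case (2) has an unbounded solution. ∎

The next lemma is the main step. It covers all configurations of threshold neurons by constructing an exact growing solution of the nonlinear system (2).

**Lemma 5.6.** *For large $L$, the following hold.*

*(i) If $r_v$ and $r'_v$ are on, then $v$ is off.*

*(ii) If $v$ is on, then either one of $r_v,r'_v$ is off, or both are at threshold.*

*(iii) If one neuron of a triangle is on, then the other two are off.*

*Proof.* **Choice of a sign.** For $\theta\in\{1,-1\}$, label each triangle $1,2,3$ in the direction of its cycle, as follows.

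- If $\theta=-1$, neuron 3 is not on, and neuron 1 is on unless none is. This is possible by Lemma 5.5.
- If $\theta=1$, neuron 3 is off whenever some neuron is off. If none is off, call the triangle *flat*.

Define

$$\kappa_v=-\theta\,\Phi_{r'_v}\bigl(-\Phi_{r_v}(\Phi_v(\theta))\bigr),\qquad \kappa_D=-\theta\,\Phi_2(-\Phi_1(\theta)),$$

except that $\kappa_D=0$ for a flat triangle. All these numbers are 0 or 1.

Suppose the lemma fails. We claim that one of them equals 1 for some $\theta$.

- If (i) fails, take $\theta=1$.
- If (ii) fails, take $\theta=1$ when $r'_v$ is on. Otherwise $r_v$ is on and $r'_v$ is at threshold, and we take $\theta=-1$.
- If (iii) fails, first use the labels for $\theta=-1$. This sign works if neuron 2 is not off. Otherwise neuron 2 is off and neuron 3 is at threshold. In the labels for $\theta=1$, the states are then (threshold, on, off), and $\kappa_D=1$.

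Fix such a $\theta$, and put

$$m=\sum_{v\in V}|\Phi_v(\theta)|\ge1,\qquad \kappa=\sum_v\kappa_v+m\sum_D\kappa_D\in[1,n^2].$$

We will find $\mu\in[L/2,nL]$ and $y\ne0$ with

$$\mu y=\Phi(Wy). \tag{4}$$

Then $y\in Y$, and $e^{(\mu-1)s}y$ is an unbounded solution of (2), which is a contradiction. We first construct $y$ as a continuous function of $\mu$.

**The core.** The *core* consists of $\mathcal E$, the literals, the stabilizers and the oscillator. Its principal submatrix $W^0$ has norm $O(1)$. For large $L$, the equation

$$y^0=\Phi(\mu^{-1}W^0y^0+\theta\mathbf 1_V) \tag{5}$$

has a unique solution by the contraction principle, and this solution is continuous in $\mu$. It satisfies $y^0=\Phi(\theta\mathbf 1_V)+O(1/L)$, so it is nonzero. Take $y=y^0$ on the core.

**The relays.** Their equations in (4) give $y_{r_v}=\Phi_{r_v}(y_v)/(L\mu)$ and

$$y_{r'_v}=-\theta L^4\mu^{-2}\bigl(\kappa_v+O(1/L)\bigr).$$

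**The triangles.** All coordinates defined so far are $O(L^2)$. Therefore the three neurons of the triangle for $D$ receive the common outside input

$$h=L^{-1}\sum_{v\in V}y_v-L^{-4}\sum_{i\in D}y_i=\theta L^{-1}\bigl(m+O(1/L)\bigr),$$

which has sign $\theta$. Their equations are $\mu y_k=\Phi_k(h-L^5y_{k-1})$, with indices modulo 3.

For a flat triangle, $y_1=y_2=y_3=h/(\mu+L^5)>0$ is a solution. For any other triangle, take

$$y_1=\Phi_1(h)/\mu,\qquad y_2=\Phi_2(h-L^5y_1)/\mu,\qquad y_3=0.$$

We check the third equation. If $\theta=1$, neuron 3 is off. If $\theta=-1$, then $y_2\ge0$: either no neuron is on, or neuron 1 is on and $h-L^5y_1=h(1-L^5/\mu)>0$. Thus $h-L^5y_2<0$, and $\Phi_3$ vanishes there.

In all cases,

$$y_1+y_2+y_3=-\theta L^4\mu^{-2}\bigl(m\kappa_D+O(1/L)\bigr).$$

**Closing the loop.** In the core, only the neurons of $V$ receive input from relays and triangles. They all receive the same amount, which is

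$$\theta L^3\mu^{-2}\bigl(\kappa+O(1/L)\bigr).$$

By (5), equation (4) holds once this amount equals $\theta\mu$. Its ratio to $\theta\mu$ is continuous in $\mu$. For large $L$, the ratio exceeds 1 at $\mu=L/2$ and is less than 1 at $\mu=nL$. The intermediate value theorem supplies the required $\mu$. ∎

**Reading off an assignment.** Every demand contains an on neuron. Otherwise its triangle would receive positive excitation from $\sigma\cap V$ and no outside inhibition. By (iii), this triangle has a silent neuron whose predecessor is also silent. That neuron would have positive net input, which is impossible.

By Lemma 5.5, the on literals therefore form a satisfying assignment of $F$. Let $\tilde\sigma\in S$ be the corresponding word. For $v\in V$, the demands and Lemmas 5.5 and 5.6 give

$$\chi_v\text{ true}\ \Rightarrow\ p_v,q_v\text{ on}\ \Rightarrow\ v\text{ on},\qquad \chi_v\text{ false}\ \Rightarrow\ r_v,r'_v\text{ on}\ \Rightarrow\ v\text{ off}.$$

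Thus $\sigma\cap V=\tilde\sigma\cap V$, all of $H_\sigma$ is on, and all of $V\setminus\sigma$ is off. Since $S$ is hereditary, it remains to prove the following lemma.

**Lemma 5.7.** *For large $L$, we have $\sigma\cap U\subset\tilde\sigma$.*

*Proof.* Suppose $u\in(\sigma\cap U)\setminus\tilde\sigma$. By the demands, $z'_u$ and all ring neurons are on. If $t$ is at threshold, then $z_u$ is excited by $u$ and receives no inhibition, so it is on. Hence the oscillator is not balanced.

Let $Y_0\subset Y$ consist of the vectors that vanish on the off neurons, the literals, $U\setminus\sigma$, all $r'_v$, and the neurons $p_v,q_v,r_v$ with $v\in V\setminus\sigma$. This cone is forward invariant. For $r'_v$ with $v\in\sigma$, this follows from Lemma 5.6(ii). Each other listed neuron is off or receives synapses only from listed neurons.

On $Y_0$, every triangle neuron satisfies

$$|\Phi_k(h-L^5y_{k-1})|\le|h|=O(|y|/L),$$

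where $h$ is its outside input. Indeed, if no neuron of the triangle is on, then $y_{k-1}\ge0$ and $\Phi_k$ is $[\cdot]_+$ or zero. Otherwise the other two neurons are off by (iii), and their coordinates vanish.

Consequently, the vector field on $Y_0$ differs by $O(|y|/L)$ from a product that is independent of $L$. The factors are the isolated oscillator, the linear system $(-I+W)_{H_\sigma}$, and $\dot y=-y$ on the remaining coordinates.

Let $\|y\|$ be the Euclidean norm of the oscillator coordinates plus that of the other coordinates. By (3), the choice of $T_0$, and Gronwall's inequality, for large $L$ every solution in $Y_0$ satisfies

$$\nu(y(T))\ge3\nu(y(0))-\tfrac12\|y(0)\|,\qquad \|y(T)\|\le\nu(y(T))+\tfrac12\|y(0)\|.$$

If $\|y(0)\|\le2\nu(y(0))$, these inequalities give $\nu(y(T))\ge2\nu(y(0))$ and $\|y(T)\|\le2\nu(y(T))$. Lemma 5.3 provides such a nonzero initial vector in $Y_0$. Iterating gives an unbounded solution, a contradiction. ∎

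There are only finitely many states of the network, so a single $L$ works for all fixed points.

**The Ground Assumption.** Multiply every entry of $W$ outside the block $A$ by a common factor $\lambda\in[1,1+1/L]$. The proof remains valid for large $L$:

- the growth rates in Lemma 5.5 become $2\lambda-1$ and $\lambda L^5/2-1$;
- in Lemmas 5.6 and 5.7, the changes are absorbed by the $O(1/L)$ errors;
- in Section 5.4, the Hurwitz blocks stay Hurwitz, and the oscillator still contracts, by a factor $1/2$.

Each principal minor of $I-W$ is a polynomial in $\lambda$. Its value at $\lambda=0$ is 1 or a principal minor of $I-A$. So if $A$ satisfies the Ground Assumption, then so does $W$ for all but finitely many $\lambda$. This completes the proof of Theorem 3.6. ∎

### 5.6 Proof of Theorem 3.9

The construction uses a bounded number of neurons per variable and per clause, which proves the size bound.

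For hardness, take $\mathcal E=V=\{1\}$. Given a formula in conjunctive normal form, introduce a new variable $\chi_1$ and add $\bar\chi_1$ to every clause. The new formula describes $\{\varnothing,\{1\}\}$ if the original is satisfiable, and $\{\varnothing\}$ otherwise.

There is no oscillator. The eigenvalues of $W_{H_{\{1\}}}$ are $0$ and $\pm\sqrt{4-\Gamma^2}$, so $\Gamma=3$ works, also after rescaling by $\lambda$. The constants in Lemma 5.6 are bounded by a fixed polynomial in $n$. Hence $L$ can be taken to be a fixed integer power of $n$, and $W$ is computable in polynomial time.

Finally, choose $\lambda=(L+1)/L$. Each principal minor of $I-W$ is a polynomial in $\lambda$ with constant term 1 and coefficients in $\mathbb Z[1/L]$. It is therefore congruent to 1 modulo any prime dividing $L+1$, and so it is nonzero. ∎

## Appendix A. Stability of the oscillator

Denote the ring neurons by $d_{a,k}$, with $a\in\{1,2\}$ and $k\in\mathbb Z/3$. The internal synapses are as follows. Strengths add when a synapse is listed twice.

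| From | To | Strength |
|---|---|---|
| $d_{a,k-1}$ | $d_{a,k}$ | $2$ |
| $d_{2,l}$, $l\ne k$ | $d_{1,k}$ and $d_{2,k}$ | $\varepsilon$ |
| $d_{1,k}$ | $d_{2,k}$ | $3\varepsilon$ |
| $d_{1,0},d_{2,1},d_{2,2}$ | $t$ | $2$ |
| $t$ | each $z_u$ | $2$ |
| $z_u$ | $z'_u$ | $2$ |
| $t$ | $d_{2,0}$ and $d_{2,2}$ | $12\varepsilon$ |
| each $z'_u$ | $d_{2,1}$ and $d_{2,2}$ | $12\varepsilon$ |

*Proof of Lemma 5.3.* Put $\xi=e^{2\pi\mathrm i/3}$ and $\omega=\sqrt3$, so that $-2/(1+\mathrm i\omega)=\xi$. Use the coordinates

$$\zeta_a=\sum_k\xi^{-k}y_{d_{a,k}},\qquad m_a=\sum_ky_{d_{a,k}}.$$

Since all ring neurons are on, system (2) becomes

$$\begin{aligned}
\dot\zeta_1&=\mathrm i\omega\zeta_1+\varepsilon\zeta_2,\\
\dot\zeta_2&=\mathrm i\omega\zeta_2+\varepsilon\Bigl(-3\zeta_1+\zeta_2+12\xi^{-1}y_t+12\sum_uy_{z'_u}\Bigr),\\
\dot m_a&=-3m_a+O(\varepsilon|y|),\\
\dot y_t&=-y_t+\Phi_t\bigl(-\tfrac43\operatorname{Re}(\zeta_1-\zeta_2)-\tfrac23(m_1+2m_2)\bigr),\\
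\dot y_{z_u}&=-y_{z_u}+\Phi_{z_u}(-2y_t),\qquad \dot y_{z'_u}=-y_{z'_u}+\Phi_{z'_u}(-2y_{z_u}).
\end{aligned} \tag{6}$$

Let $\eta$ denote all coordinates other than $\zeta$. When $\varepsilon=0$, they form a feedforward chain of stable scalar equations driven by $\zeta$.

**The averaged system.** Set $\varepsilon=0$ and $\zeta=e^{\mathrm i\omega s}\alpha$, with $\alpha\in\mathbb C^2$ constant. The chain has a unique solution $\eta^*(s;\alpha)$ of period $P=2\pi/\omega$. It has $m_1=m_2=0$, and its size is $O(|\alpha|)$.

Write $\hat f$ for the mean of $e^{-\mathrm i\omega s}f(s)$ over a period. If $f$ is a sinusoid of frequency $\omega$, then $\widehat{[f]_+}=\hat f/2$, because $|f|$ has period $P/2$. Hence

$$\hat y_t=g_t\,\xi(\alpha_1-\alpha_2)/3,\qquad \hat y_{z'_u}=\gamma_u\xi^2\hat y_t,$$

where $g_t=0,\frac12,1$ when $t$ is off, at threshold or on, respectively. The factors $\gamma_u$ are as follows.

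- If $t$ is off, the whole chain vanishes, and we take $\gamma_u=0$.
- If $t$ is at threshold, then $y_t\ge0$ and $y_{z_u}\le0$. So $\gamma_u=1$ if $z_u$ is on and $z'_u$ is not off, and $\gamma_u=0$ otherwise.
- If $t$ is on, then $y_t$ is a sinusoid. So $\gamma_u=1$ if $z_u,z'_u$ are both on, $\gamma_u=\frac12$ if one is on and the other is at threshold, and $\gamma_u=0$ otherwise.

Substituting in (6), we find that the averaged equation for $\alpha=e^{-\mathrm i\omega s}\zeta$ is

$$\dot\alpha=\varepsilon M_g\alpha,\qquad M_g=\begin{pmatrix}0&1\\4g-3&1-4g\end{pmatrix},\qquad g=g_t\Bigl(1+\sum_u\gamma_u\Bigr).$$

The matrix $M_g$ has trace $1-4g$ and determinant $3-4g$. In a balanced state $g=\frac12$, and $M_g$ is Hurwitz. In any other state, either $g=0$ and both eigenvalues have positive real part, or $g\ge1$ and $M_g$ is a saddle. Let $\Pi$ be the spectral projection onto the unstable subspace. It vanishes exactly in the balanced states.

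**The error estimate.** Fix $s_0>0$, let $T$ be a large multiple of $P$, and put $\varepsilon=s_0/T$. By homogeneity, assume $|y(0)|=1$. Error constants may now depend on $s_0$, but not on $T$.

Put $\alpha(s)=e^{-\mathrm i\omega s}\zeta(s)$ and $N(s)=\sup_{[0,s]}|y|$. Variation of constants along the chain gives

$$N(s)=O\Bigl(1+\sup_{[0,s]}|\alpha|+\varepsilon N(s)\Bigr).$$

Also $|\dot\alpha|=O(\varepsilon|y|)$. For small $\varepsilon$, Gronwall's inequality yields $N(T)=O(1)$, and hence $\dot\alpha=O(\varepsilon)$ on $[0,T]$.

For $0\le s\le s_1\le T$, it follows that $\zeta(s)-e^{\mathrm i\omega s}\alpha(s_1)=O(\varepsilon(s_1-s))$. Applying variation of constants successively along the chain gives

$$\eta(s)-\eta^*(s;\alpha(s_1))=O\bigl(\varepsilon(1+s_1-s)+e^{-s/2}\bigr). \tag{7}$$

Integrate the equation for $\alpha$ over one period, using (7) with $s_1$ at the end of that period. We get

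$$\alpha((k+1)P)=(I+\varepsilon PM_g)\,\alpha(kP)+O\bigl(\varepsilon^2+\varepsilon e^{-kP/2}\bigr).$$

Over the $T/P$ periods, these errors sum to $O(\varepsilon)$, and the powers of $I+\varepsilon PM_g$ stay bounded. Together with (7) at $s=s_1=T$, this gives

$$\zeta(T)=e^{s_0M_g}\zeta(0)+O(\varepsilon),\qquad |y(T)|\le C|\zeta(T)|+O(\varepsilon). \tag{8}$$

The constant $C$ comes from the bound on $\eta^*$ and the change of coordinates, so it is independent of $s_0$ and $T$. Enlarge it so that $|y|\le C|\zeta|$ whenever $\eta=0$.

**The seminorm.** Define $\nu(y)=C|\Pi\zeta|$. Choose $s_0$ so large that, for each of the finitely many values of $g$ and all $y$,

$$|e^{s_0M_g}\Pi\zeta|\ge3|\Pi\zeta|,\qquad C\,|e^{s_0M_g}(I-\Pi)\zeta|\le|y|/8 .$$

For all sufficiently large multiples $T$ of $P$, the estimates (8) then imply (3). If $\Pi\ne0$, any $y$ with $\eta=0$ and $0\ne\zeta\in\operatorname{im}\Pi$ is supported on the ring neurons and satisfies $|y|\le\nu(y)$. ∎
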